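# The exact rate of super efficiency in bandit problems with precedence relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arms with Markovian rewards are divided into groups that must be visited in a fixed order. The super efficiency theorem of Chan, Fuh and Hu states that, when the bad set is empty, an efficient strategy can limit its expected number of inferior pulls in the optimal group to $o(\log N)$. We show that, if the optimal group is not the first, this expectation can be made to tend to zero without raising the regret constant. It often decays like a power of $N$, and we find the best exponent. More generally, we determine the smallest regret constant compatible with any prescribed family of exponents. If the optimal group is the first, the total regret can be kept bounded. The positive results use a topological regularity condition, which we show cannot be omitted.

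## 1. Introduction

Let $\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_I$ be a set of $\mathcal U$ arms divided into $I$ groups. Arm $a$ carries a Markov chain $X_{a0},X_{a1},\dots$ on a space $\mathcal X$, with initial law $\nu_a(\theta)$ and transition density $p_a(x,y;\theta)$ relative to a $\sigma$-finite measure $\omega$. The chains are independent, and $\theta\in\Theta$ is unknown. The $t$th pull of $a$ reveals $X_{at}$, and the first also reveals $X_{a0}$. A strategy specifies, for each horizon $N$, an adaptive and possibly randomized sampling rule that never returns to an earlier group.

Let $\mu_a(\theta)$ be the stationary mean reward of $a$, and put $\Delta_a=\max_b\mu_b-\mu_a$. Let $\ell(\theta)$ be the first group containing an optimal arm, $J(\theta)$ the set of optimal arms of that group, and $\Theta_k=\{\theta:\ell(\theta)=k\}$. If $T_N(a)$ counts the pulls of $a$, the regret and the expected number of inferior pulls in the optimal group are

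$$
R_N(\theta)=\sum_a\Delta_a(\theta)E_\theta T_N(a),\qquad
Q_N(\theta)=\sum_{a\in\mathcal A_{\ell(\theta)}\setminus J(\theta)}E_\theta T_N(a).
$$

We call a strategy *uniformly good* if

$$
\sum_{a\notin J(\theta)}E_\theta T_N(a)=o(N^\alpha)\quad\text{for all }\alpha>0,\ \theta\in\Theta. \tag{1.1}
$$

This is the usual definition, except that a tie between groups is resolved in favour of the first, as in the program and the strategy of [3, 4].

Building on [7, 8, 9, 11], Chan, Fuh and Hu [4] bounded $\liminf R_N(\theta)/\log N$ below by a constant $z^*(\theta)$, recalled in Section 2.2. A uniformly good strategy is *efficient* if $R_N/\log N\to z^*$ everywhere. Theorem 2 of [3] adds that an efficient strategy can have $Q_N(\theta)=o(\log N)$ when the bad set of $\theta$ is empty. We sharpen this as follows, under the regularity condition of Section 4.

* If $\ell(\theta)\ge2$, then either every efficient strategy has $Q_N(\theta)$ at least of order $\log N$, or some efficient strategy has $Q_N(\theta)\to0$. The second case includes every empty bad set (Corollary 2).
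* For a unique optimal arm and an empty bad set, the best rate is $Q_N(\theta)=N^{-\kappa^*(\theta)+o(1)}$, with $\kappa^*$ given by (4.6) (Corollaries 3 and 4).
* Theorems 1 and 2 give the full trade-off between the regret constants on $\Theta$ and the exponents on $\Theta\setminus\Theta_1$.
* If $\ell(\theta)=1$ and the bad set is empty, $R_N(\theta)=O(1)$ is attainable (Theorem 3).

For example, let $\Theta=[-1,2]$. Let group 1 have one arm with independent $N(-\theta,1)$ rewards, and let group 2 have two, with $N(\theta,1)$ and $N(2\theta-1,1)$ rewards. A single efficient strategy achieves

$$
Q_N(\theta)=N^{-(1-\theta)^2+o(1)}\quad\text{for all }\theta\in(0,2]\setminus\{1\}, \tag{1.2}
$$

and no efficient strategy has a larger exponent at any of these points.

The closest earlier results concern a single group, where the aim is bounded regret. Agrawal, Teneketzis and Anantharam [1], who introduced bad sets, treat finite $\Theta$. Lattimore and Munos [12] allow arbitrary $\Theta$ under a margin condition. Jun and Zhang [10] combine bounded regret with efficiency up to a constant factor for finite $\Theta$. Polynomial decay comes from the precedence relations, which force the strategy to collect of order $\log N$ observations before it reaches the optimal group. To our knowledge this rate has not been studied.

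Several of our tools are borrowed. The lower bound extends the change of measure of Lai and Robbins [11]. The stages of estimation, experimentation and testing come from [4], and the use of a cruder procedure after a failed test appears in Dong and Ma [6]. That sequential tests can attain several error exponents at once goes back to Wald [14]. Exhaustion of the parameter space by an increasing sequence of sets is used by Dembo and Peres [5] and Ramdas [13].

Section 2 contains the assumptions and the new minimization problem. Section 3 proves the lower bound, and Section 4 attains it. Section 5 deals with the first group and with switching. Section 6 proves two lemmas on Markov chains, and the Appendix explains why regularity is needed.

## 2. Assumptions, bad sets and schedules

Let $\Pi_a(\theta)$ be the stationary law of two consecutive states of arm $a$, and let

$$
I_a(\theta,\lambda)=\int\log\frac{p_a(x,y;\theta)}{p_a(x,y;\lambda)}\,d\Pi_a(\theta).
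$$

We say that $\theta$ and $\lambda$ *agree* on $a$ if $I_a(\theta,\lambda)=0$. By Lemma 3, agreement is a closed equivalence relation and implies equal means. We write $\mathcal A_{\le k}$ and $\mathcal A_{<k}$ for unions of groups, and set $0\cdot\infty=0$.

### 2.1. The assumptions

We use the following parts and consequences of the assumptions of [3].

**A1.** $\Theta\subset\mathbb R^d$ is compact and each $\mu_a$ is continuous.

**A2.** (a) Distinct parameters disagree on some arm of $\mathcal A_1$. (b) If $a\in\mathcal A_{<\ell(\theta)}$, then $\inf\{I_a(\theta,\lambda):a\in J(\lambda)\}>0$.

**A3.** For each arm there are a set $G$, a probability measure $\varphi$ on $G$ and $\alpha>0$ such that the transition kernel satisfies $P^\theta(x,\cdot)\ge\alpha\varphi$ for all $x\in G$ and all $\theta$.

**A4.** For each arm there are a function $V\ge1$, bounded on $G$, and constants $\bar b\in(0,1)$, $b>0$ with $P^\theta V\le(1-\bar b)V+b\mathbf 1_G$ for all $\theta$. The initial laws integrate $V$, and $\nu_a(\theta)\ge v_a\nu_a(\lambda)$ for some $v_a>0$ and all $\theta,\lambda$.

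**A5.** For each $a$ and $x$, the transition laws are mutually absolutely continuous. The functions $p_a(x,y;\cdot)$ and $I_a(\theta,\cdot)$ are finite and continuous.

Continuity of $I_a(\theta,\cdot)$ is derived from the original assumptions in [4, (2.18)]. As in [3, Section 2.2], we also take parameters that agree on an arm to have the same transition kernel for it. This is automatic for independent observations and is used only in Theorem 1.

### 2.2. Bad sets

The bad set of $\eta\in\Theta_m$ is

$$
B(\eta)=\{\lambda\in\Theta_m:\ J(\lambda)\cap J(\eta)=\emptyset,\ \lambda\text{ agrees with }\eta\text{ on }J(\eta)\}.
$$

If $\lambda\in\Theta_m\setminus B(\eta)$ agrees with $\eta$ on $J(\eta)$, then $J(\eta)\subset J(\lambda)$, because the arms of $J(\eta)$ have equal means.

Consider the vectors $z\in[0,\infty]^{\mathcal A}$ that equal $\infty$ on $J(\eta)$, vanish beyond group $m$, and satisfy

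$$
\sum_{a\in\mathcal A_{\le k}}z_aI_a(\eta,\lambda)\ge1\quad(\lambda\in\Theta_k,\ k<m),\qquad
\sum_az_aI_a(\eta,\lambda)\ge1\quad(\lambda\in B(\eta)). \tag{2.1}
$$

The constant $z^*(\eta)$ of [3, 4] is the minimum of $\sum_a\Delta_a(\eta)z_a$ over these vectors. We write $Z(\eta)$ for the compact set of minimizers.

### 2.3. Schedules

A *target* is a set $E\subset\Theta\setminus\Theta_1$ together with a function $\kappa:E\to[0,\infty]$, extended by zero outside $E$. A strategy *meets* the target if, for every $\theta\in E$,

$$
Q_N(\theta)\to0\quad\text{and}\quad Q_N(\theta)=O(N^{-c})\ \text{ for all }c<\kappa(\theta). \tag{2.2}
$$

Under (2.2) a single pull of a wrong arm matters, so we must record the order in which arms are first used.

A *route* $\rho$ is a list of distinct arms that begins with all of $\mathcal A_1$ and respects the order of the groups. Let $O(\rho)$ be the set of its arms in its last group. A route is *closed* by naming a final arm $a^*\in O(\rho)$. The *successors* of an unclosed route are obtained by appending one arm or by closing it.

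Each $\lambda\in\Theta_k$ places the following *requirements* on closed routes. The level is the exponent with which the probability of a violation has to decay under $\lambda$.

| Requirement | Content | Level $L(\lambda,t)$ |
|---|---|---|
| $(\lambda,1)$ | $a^*\in\mathcal A_k$ | $1$ |
| $(\lambda,2)$ | $a^*\notin\mathcal A_k\setminus J(\lambda)$ | $1+\kappa(\lambda)$ |
| $(\lambda,3)$, for $\lambda\in E$ only | the route has no arm of $\mathcal A_k\setminus J(\lambda)$ | $\kappa(\lambda)$ |

A set $S$ of requirements is *viable* at a closed route if the route satisfies all of them. For an unclosed route $\rho$, split $S$ into classes according to agreement of the parameters on $O(\rho)$. Then $S$ is viable at $\rho$ if each class is viable at some successor of $\rho$.

Equivalently, a player who is told at each step the exact laws of the arms in $O(\cdot)$ can complete $\rho$ so as to satisfy those requirements in $S$ that belong to the true parameter. Subsets of viable sets are viable. By A2(a), the set of all requirements is viable at the initial route $\rho_0=\mathcal A_1$.

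A *schedule* is a closed route with weights $z_a\in[0,\infty]$ on its arms and zero weights elsewhere. Let $\rho_0,\dots,\rho_p$ be its unclosed initial segments and $\rho_{p+1}$ the closed route. Given $\eta$, put

$$
w_i(\lambda)=\sum_{a\in\rho_i}z_aI_a(\eta,\lambda),\qquad
S_i=\{(\lambda,t):\ \lambda=\eta\ \text{ or }\ w_i(\lambda)<L(\lambda,t)\}.
$$

Thus $S_i$ consists of the requirements that the evidence gathered so far cannot dismiss. The schedule is *admissible for $\eta$* if $S_i$ is viable at $\rho_{i+1}$ for $0\le i\le p$. Define

$$
z^*_\kappa(\eta)=\min\Big\{\sum_a\Delta_a(\eta)z_a:\ \text{schedules admissible for }\eta\Big\}. \tag{2.3}
$$

An admissible schedule exists: give infinite weights to $\mathcal A_1$ and go directly to an arm of $J(\eta)$. The proof of Theorem 1 shows that the admissible schedules form a compact set, so the minimum is attained.

Finally, let $K_n=\{\theta:\Delta_a(\theta)\notin(0,1/n)\text{ for all }a\}$. These compact sets increase to $\Theta$, and $J(\cdot)$ is locally constant on each of them.

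**Lemma 1.** *There is an integer $q$ such that every set that is not viable at a route contains a nonviable $q$-tuple, repetitions being allowed. Among tuples with parameters in $K_n$, a limit of tuples that are not viable at $\rho$ is not viable at $\rho$.*

*Proof.* At a closed route, one violated requirement suffices. At an unclosed route, some class is not viable at any successor, and we take the union of one witness for each successor. There are finitely many routes, so backward induction gives $q$.

Along a convergent sequence of tuples, each requirement eventually forbids the same routes as its limit. Pass to a subsequence on which the pattern of agreements is constant. These agreements persist in the limit, so the classes of the limit are at least as coarse. Viability of the limit would therefore imply viability along the subsequence. □

## 3. The lower bound

Every run of a strategy defines a schedule $Y_N$. List $\mathcal A_1$ and then the other arms in the order of their first pulls, until some arm has been pulled $\lceil N/\mathcal U\rceil$ times. Close the route with that arm, and give each listed arm the weight $T_N(a)/\log N$.

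**Theorem 1.** *Assume A1–A5. Let $N\to\infty$ along a sequence on which a uniformly good strategy meets the target $(E,\kappa)$. For every $\eta$, each weak limit of the law of $Y_N$ under $P_\eta$ is concentrated on schedules admissible for $\eta$. Consequently*

$$
\liminf R_N(\eta)/\log N\ge z^*_\kappa(\eta). \tag{3.1}
$$

*Proof.* For a requirement $o=(\lambda_o,t)$, let $V_o$ be the event that the route of $Y_N$ violates it. Markov's inequality, (1.1) and (2.2) give

$$
P_{\lambda_o}(V_o)\to0,\qquad N^cP_{\lambda_o}(V_o)\to0\ \text{ for }c<L(o). \tag{3.2}
$$

Indeed, the probability is at most $\mathcal U/N$ times the sum in (1.1) for $t=1$, at most $\mathcal UQ_N(\lambda_o)/N$ for $t=2$, and at most $Q_N(\lambda_o)$ for $t=3$.

Let $W$ be a finite set that is not viable at a route $\rho$. Let $\mathcal H$ be the history, including the randomization, at the moment when the route of the run becomes $\rho$. If an arm has just been appended, its first observation is not included. We claim that, on the event that $\rho$ is reached,

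$$
\sum_{o\in W}P_{\lambda_o}(V_o\mid\mathcal H)\ge v:=\prod_av_a. \tag{3.3}
$$

Replace the initial laws of the arms not yet pulled by $\nu_a(\eta)$. By A4, each term in (3.3) is at least $v$ times its modified value. The future of an arm now has the same conditional law under all parameters that agree on it. Realize the continuations under the $\lambda_o$ on one probability space, using identical futures whenever the parameters agree.

While the route is $\rho'$, only arms of $O(\rho')$ are pulled. Hence parameters that reach $\rho'$ with the same history and agree on $O(\rho')$ reach the same successor with the same history. If no $o\in W$ were violated in the continuation under $\lambda_o$, backward induction would show that $W$ is viable at $\rho$. So the modified probabilities sum to at least one, which proves (3.3).

By Lemma 1, the inadmissible schedules form a union of open sets $G$ of the following form. The closed route, an index $i$, and a finite set $W$ that is not viable at $\rho_{i+1}$ are fixed. The weights satisfy $w_i(\lambda_o)<c_o$ for each $o\in W$ with $\lambda_o\ne\eta$, where $c_o<L(o)$ is a constant.

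Choose $c'_o\in(c_o,L(o))$, and put $c'_o=0$ if $\lambda_o=\eta$. Let $\Lambda_o$ be the log likelihood ratio of $\eta$ against $\lambda_o$ on the history $\mathcal H$ at $\rho_{i+1}$. Let $F$ be the event that $\rho_{i+1}$ is reached with $\Lambda_o\le c'_o\log N$ for all $o\in W$. By (3.3), a change of measure and (3.2),

$$
vP_\eta(F)\le\sum_{o\in W}E_\eta\big[\mathbf 1_FP_{\lambda_o}(V_o\mid\mathcal H)\big]
\le\sum_{o\in W}N^{c'_o}P_{\lambda_o}(V_o)\to0.
$$

Fix $\varepsilon>0$. By the ergodic theorem, the log likelihood ratio of the first $s$ pulls of $a$ is at most $(1+\varepsilon)sI_a(\eta,\lambda_o)$ plus a finite random variable that does not depend on $s$. When $I_a=0$ this holds because only the initial state contributes. So on $\{Y_N\in G\}$,

$$
\Lambda_o\le(1+\varepsilon)c_o\log N+O_P(1)\quad\text{for }\lambda_o\ne\eta,
$$

while $\Lambda_o=0$ for $\lambda_o=\eta$. For small $\varepsilon$ this gives $P_\eta(Y_N\in G)\le P_\eta(F)+o(1)\to0$.

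The space of schedules is compact and metrizable, so countably many sets $G$ cover the inadmissible schedules. The portmanteau theorem proves the first assertion. The cost $\sum_a\Delta_a(\eta)z_a$ is nonnegative and lower semicontinuous, and its expectation at $Y_N$ is at most $R_N(\eta)/\log N$. This yields (3.1). □

In the cases of most interest, admissibility reduces to linear inequalities. An admissible schedule has $a^*\in J(\eta)$, so we may take $z_{a^*}=\infty$ at no cost.

**Proposition 1.** *Let $\eta\in\Theta_m$, and consider a schedule with $a^*\in J(\eta)$ and $z_{a^*}=\infty$. If it is admissible, then:*

* **(L1)** *$\sum_{a\in\mathcal A_{\le k}}z_aI_a(\eta,\lambda)\ge1$ for $\lambda\in\Theta_k$, $k<m$.*
* **(L2)** *$\sum_az_aI_a(\eta,\lambda)\ge1+\kappa(\lambda)$ for $\lambda\in\Theta_m$ with $a^*\notin J(\lambda)$.*
* **(L3)** *If $\theta\in E$ and the route has an arm of $\mathcal A_{\ell(\theta)}\setminus J(\theta)$, then $\theta\ne\eta$, and the sum of $z_aI_a(\eta,\theta)$ over the arms preceding the first such arm is at least $\kappa(\theta)$.*

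*These conditions are also sufficient under the following hypothesis.*

* **(H)** *Parameters with $\kappa>0$ have empty bad sets. Any two of them in the same $\Theta_k$ either have the same set $J$, or have disjoint sets $J$ and disagree on some arm of group $k-1$.*

*Proof.* A requirement that is violated by every completion of $\rho_{i+1}$ cannot lie in $S_i$. Applying this when the route passes group $k$, when it closes, and when it first lists an arm forbidden by $(\theta,3)$ gives (L1), (L2) and (L3).

Conversely, assume (L1)–(L3) and (H). The closed route satisfies $S_p$. For $\ell(\lambda)>m$ this uses $w_p(\lambda)=\infty$, which follows from A2(b).

Proceed by backward induction. Let $i<p$, and split $S_i$ into classes at $\rho_{i+1}$. The class of $\eta$ lies in $S_{i+1}$, so it is viable at $\rho_{i+2}$.

Take any other class, and let $k$ be the last group of $\rho_{i+1}$. By (L1), its requirements of type 1 have $\ell(\lambda)\ge k$. Its requirements of type 3 have $\kappa>0$, and by (L3) they are not yet violated. The player treats the groups $g=k,\dots,I$ in turn.

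1. Consider the parameters in $\Theta_g$ that have a requirement of type 3 in the class and fit all the laws seen so far. If there are any, they share one set $J$ by (H). Indeed, for $g=k$ their sets all contain $O(\rho_{i+1})$, and for $g>k$ they agree on group $g-1$. Append the missing arms of $J$. If the laws on $J$ are those of one of these parameters, close with an arm of $J$.
2. Otherwise append the rest of group $g$. If its laws are those of some $\lambda'\in\Theta_g$, close with an arm of $J(\lambda')$. If not, go to the next group, or close arbitrarily when $g=I$.

Let $\lambda$ be the true parameter. If $\ell(\lambda)<k$, its requirements in the class can no longer be violated. If $\ell(\lambda)\ge k$, then A2(b) prevents closing before group $\ell(\lambda)$. In that group the player closes with an arm of $J(\lambda)$; in step 1 this follows from the emptiness of the bad set. If $(\lambda,3)$ is in the class, the player closes in step 1 with $J=J(\lambda)$. Hence the class is viable. □

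**Corollary 1.** *We have $z^*_\kappa\ge z^*$, with equality when $E=\emptyset$. In that case (3.1) is the lower bound of [3, 4].*

*Proof.* Giving all of $J(\eta)$ infinite weight costs nothing. With these weights and $\kappa=0$, conditions (L1) and (L2) are (2.1). □

## 4. Super efficiency at a polynomial rate

Call a target *regular* if $E$ and all the sets $\{\kappa>c\}$ are $\sigma$-compact. Call $r:\Theta\to[0,\infty]$ *regular* if all the sets $\{r<c\}$ are $\sigma$-compact. Both conditions hold when the domain is a countable union of compact sets on each of which the function is continuous. In particular, they always hold for countable $\Theta$.

### 4.1. The strategy

Let $\widehat\Pi_a(t)$ be the empirical law of the first $t$ transitions of $a$. Lemma 3 provides a pseudometric $d$ that separates the laws $\Pi_a(\theta)$. In it, $\widehat\Pi_a(t)$ estimates $\Pi_a(\theta)$ with exponentially small error probability, uniformly in $\theta$. For $O\subset\mathcal A$ put

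$$
d_O(\theta,\lambda)=\max_{a\in O}d(\Pi_a(\theta),\Pi_a(\lambda)),
$$

and define $d_O(\widehat\Pi(t),\lambda)$ in the same way. By A1 and A2(a), $d_{\mathcal A_1}$ metrizes $\Theta$.

We first show that the player of Section 2.3 can work with estimates.

**Lemma 2.** *Let $S$ be a compact set of requirements with parameters in $K_n$, viable at $\rho$. There are $\delta>0$ and a rule that completes $\rho$ using at each step only estimates of the laws of the arms in $O(\cdot)$. If all these estimates are within $\delta$ of the laws under $\theta$, the result satisfies every $(\theta,t)\in S$.*

*Proof.* Use backward induction. The cases of a closed route and of an empty set are trivial.

For some $\delta'>0$, every subset of $S$ of $d_{O(\rho)}$-diameter at most $6\delta'$ is viable at some successor. If not, take counterexamples whose diameters tend to zero, and extract from each a nonviable $q$-tuple for every successor. By compactness and Lemma 1, we obtain in the limit a subset of one class that is viable at no successor, a contradiction.

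Choose a finite $\delta'$-net $\{\lambda_j\}$ of the parameters of $S$. Let $S^j$ be the compact part of $S$ within $3\delta'$ of $\lambda_j$. Select the $\lambda_j$ nearest to the estimate, and move to a successor at which $S^j$ is viable. If the error is at most $\delta'$, then $S^j$ contains every $(\theta,t)\in S$. Now apply the induction hypothesis to the finitely many $S^j$. □

Fix a regular target and a regular $r\ge z^*_\kappa$. Choose compact sets $E_n\subset K_n$ increasing to $E$. Enumerate pairs $(c_i,C_i)$, with $c_i>0$ rational and $C_i$ compact, so that $\{\kappa>c\}=\bigcup_{c_i=c}C_i$ for each rational $c>0$. The functions $\kappa_n=\max_{i\le n}c_i\mathbf 1_{C_i}$ are bounded and upper semicontinuous, and they increase to $\kappa$. In the same way we obtain lower semicontinuous $r_n:\Theta\to[0,\infty]$ decreasing to $r$.

Fix $n$ with $K_n\neq\emptyset$, and a small $\varepsilon>0$. Let

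$$
\mathcal D_n=(K_n\times\{1,2\})\cup(E_n\times\{3\}),
$$

and let $L_n\le L$ be the levels computed with $\kappa_n$.

*The tests attached to $\eta\in K_n$.* Take a schedule attaining (2.3). Consider an index $i$ and a $q$-tuple from $\mathcal D_n$ that is not viable at $\rho_{i+1}$. The tuple is not contained in $S_i$, so it has a member $(\lambda,t)$ with $\lambda\ne\eta$ and $w_i(\lambda)\ge L_n(\lambda,t)$. By A2(a), for large $M$,

$$
\sum_{a\in\rho_i}x_aI_a(\eta,\lambda)>L_n(\lambda,t),\qquad\text{where }x_a=\min(z_a,M)+\varepsilon .
$$

Lemma 4 and upper semicontinuity give a constant $c$, an open neighbourhood $U$ of $\lambda$, and bounded functions $f_a$ with $\Pi_a(\eta)f_a\ge0$, such that

$$
\sup_UL_n(\cdot,t)<c<\sum_{a\in\rho_i}x_a\Pi_a(\eta)f_a, \tag{4.1}
$$

$$
\int e^{f_a(x,y)}p_a(x,y;\theta)\,\omega(dy)\le1\quad\text{for all }x\text{ and all }\theta\in U. \tag{4.2}
$$

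The nonviable tuples form a compact set by Lemma 1. We can therefore keep finitely many of these choices so that, for each $i$, every nonviable tuple has a member in one of the sets $U\times\{t\}$. Use the largest of the corresponding values of $M$, which preserves (4.1), and put $n_a=\lceil x_a\log N\rceil$. The associated *test of stage $i$* discards $U\times\{t\}$ when

$$
\sum_{a\in\rho_i}\sum_{s=1}^{n_a}f_a(X_{a,s-1},X_{as})\ge c\log N. \tag{4.3}
$$

*The candidates.* Choose $\delta_\eta>0$ so that two properties hold for all $\theta\in K_n$ with $d_{\mathcal A_1}(\theta,\eta)<3\delta_\eta$. First, for every test of $\eta$, the second inequality in (4.1) holds with $\Pi_a(\theta)$ in place of $\Pi_a(\eta)$, with a fixed positive margin. Second,

$$
\sum_a\Delta_a(\theta)\min(z_a,M)<r_n(\theta)+\varepsilon. \tag{4.4}
$$

This is possible because both properties hold at $\eta$ and $r_n$ is lower semicontinuous. Let $\Gamma\subset K_n$ be a finite set of points $\eta$ whose open balls of radius $\delta_\eta$ cover $K_n$.

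The strategy $\phi^{(n)}$ keeps a set $\widehat S$ of requirements that is viable at its current route. Initially $\widehat S=\mathcal D_n$ and $i=0$.

1. *Estimation.* Pull each arm of group 1 $n_0=\lceil\varepsilon\log N\rceil$ times. Select the first $\eta\in\Gamma$ with $d_{\mathcal A_1}(\widehat\Pi(n_0),\eta)<2\delta_\eta$, or the first element of $\Gamma$ if there is none. Adopt its schedule and its tests.

2. *Experimentation.* Bring the sample size of each arm $a\in O(\rho_i)$ up to $n_a$.

3. *Testing.* Let $S'$ be what remains of $\widehat S$ after the tests of stage $i$. If $S'$ is viable at $\rho_{i+1}$, replace $\widehat S$ by $S'$ and increase $i$ by one. Then go to step 5 if the route is now closed, and to step 2 otherwise. If $S'$ is not viable, go to step 4.

4. *Recovery.* Complete $\rho_i$ by the rule of Lemma 2 for $\widehat S$. Use the estimates $\widehat\Pi_a(n_1)$ with $n_1=\lceil C\log N\rceil$, taking further observations as needed.

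5. *Termination.* Give all remaining pulls to the final arm.

Only finitely many pairs $(\widehat S,\rho_i)$ can occur in step 4, and each $\widehat S$ is compact. So one $\delta$ serves for all of them. We choose $C$ so that, for large $N$, all the estimates $\widehat\Pi_a(n_1)$ are $\delta$-accurate except with probability at most $N^{-1-\max L_n}$.

**Theorem 2.** *Assume A1–A5. Let $(E,\kappa)$ be a regular target and let $r\ge z^*_\kappa$ be regular. If $n(N)\to\infty$ sufficiently slowly, the strategy that uses $\phi^{(n(N))}$ at horizon $N$ is uniformly good, meets the target, and satisfies*

$$
\limsup_{N\to\infty}R_N(\theta)/\log N\le r(\theta)\quad\text{for all }\theta\in\Theta. \tag{4.5}
$$

*Proof.* Fix $n$. We show that, with $\varepsilon$ small enough, the following hold for all large $N$ and all $\theta\in K_n$.

(a) At most $\log^2N$ pulls precede step 5.

(b) The closed route violates $(\theta,t)\in\mathcal D_n$ with $P_\theta$-probability at most $N^{-L_n(\theta,t)}/\log^3N$.

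(c) $R_N(\theta)\le(r_n(\theta)+1/n)\log N$.

All sample sizes before step 5 are bounded by a constant times $\log N$, which gives (a).

A requirement $(\theta,t)$ can be violated only if a test discards it or an estimate in step 4 is inaccurate. The left side of (4.3) is a fixed function of the independent chains. For $\theta\in U$, its exponential has mean at most one by (4.2), so (4.3) has probability at most $N^{-c}$. There are finitely many tests in all, and the first inequality in (4.1) is strict. Together with the choice of $C$, this proves (b).

By Lemma 3, two events occur with probability tending to one, uniformly in $\theta\in K_n$. Step 1 selects an $\eta$ with $d_{\mathcal A_1}(\theta,\eta)<3\delta_\eta$, and (4.3) holds for every test of this $\eta$. In that case $S'$ contains no nonviable $q$-tuple at any stage, so step 4 is never entered. By (4.4), the regret before step 5 is then at most

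$$
\big(r_n(\theta)+\varepsilon+\varepsilon\,\mathcal U\sup\Delta\big)\log N+O(1).
$$

The complementary event contributes $o(\log N)$ before step 5. Step 5 contributes $o(1)$ by (b), since $(\theta,1)$ and $(\theta,2)$ together say that $a^*\in J(\theta)$. This proves (c).

Choose an increasing sequence $N_n$ such that (a)–(c) hold for $N\ge N_n$, and let $n(N)=n$ for $N_n\le N<N_{n+1}$. Every $\theta$ lies in $K_n$ for large $n$. Hence (a) and (b) give (1.1), and (c) gives (4.5). For $\theta\in E_n$, the bounds (b) for types 3 and 2 yield

$$
Q_N(\theta)\le\log^2N\,\frac{N^{-\kappa_n(\theta)}}{\log^3N}+N\,\frac{N^{-1-\kappa_n(\theta)}}{\log^3N}
\le\frac{2N^{-\kappa_n(\theta)}}{\log N}.
$$

Since $E_n\uparrow E$ and $\kappa_n\uparrow\kappa$, the target is met. □

### 4.2. The rates available to efficient strategies

In this subsection we assume that $z^*$ is regular. By Theorems 1 and 2, *an efficient strategy meeting a regular target exists if and only if $z^*_\kappa=z^*$.*

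Let $E_0$ be the set of $\theta\notin\Theta_1$ for which some $z\in Z(\theta)$ vanishes on $\mathcal A_{\ell(\theta)}\setminus J(\theta)$. It contains every $\theta\notin\Theta_1$ with an empty bad set. It also contains those $\theta$ whose bad set is already rejected by an optimal allocation to the earlier groups.

**Corollary 2.** *For each $\sigma$-compact $E\subset E_0$, some efficient strategy has $Q_N\to0$ on $E$. If $\theta\notin\Theta_1\cup E_0$, every efficient strategy has $\liminf Q_N(\theta)/\log N>0$.*

*Proof.* Take $\kappa=0$, so that (H) holds. For each $\eta$ choose $z\in Z(\eta)$, as in the definition of $E_0$ when $\eta\in E$. The route consisting of $\mathcal A_1$ and the arms of positive weight satisfies (L1)–(L3). Thus $z^*_\kappa=z^*$.

Next suppose that $Q_N(\theta)/\log N\to0$ along a sequence, and apply Theorem 1 with the empty target. A weak limit of the law of $Y_N$ is concentrated on admissible schedules that vanish on $\mathcal A_{\ell(\theta)}\setminus J(\theta)$, and its mean cost is at most $z^*(\theta)$. One of these schedules therefore yields a minimizer, so $\theta\in E_0$. □

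Now let $\theta\in\Theta_\ell$ with $\ell\ge2$, $J(\theta)=\{j\}$ and $B(\theta)=\emptyset$. Call $\eta$ a *rival* of $\theta$ if $\ell(\eta)\ge\ell$ and $j\notin J(\eta)$. For a rival $\eta$ and $z\in Z(\eta)$, put

$$
e_1(\eta,z)=\sum_{a\in\mathcal A_{<\ell}\cup\{j\}}z_aI_a(\eta,\theta),\qquad
e_2(\eta,z)=\sum_az_aI_a(\eta,\theta)-1.
$$

Replace $e_1$ by $\infty$ if $z$ vanishes on $\mathcal A_\ell\setminus\{j\}$, and replace $e_2$ by $\infty$ if $\ell(\eta)>\ell$. Define

$$
\kappa^*(\theta)=\inf_{\text{rivals }\eta}\ \max_{z\in Z(\eta)}\ \min\{e_1(\eta,z),e_2(\eta,z)\}. \tag{4.6}
$$

The maximum is attained by upper semicontinuity. The term $e_1$ measures the evidence against $\theta$ that efficient behaviour under $\eta$ can supply before a wrong arm is tried. The term $e_2$ accounts for staying on a wrong arm until the end, and is finite only if $\theta\in B(\eta)$.

**Corollary 3.** *For such $\theta$, every efficient strategy satisfies*

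$$
\liminf_{N\to\infty}\frac{\log Q_N(\theta)}{\log N}\ge-\kappa^*(\theta),
$$

*and for some efficient strategy the limit exists and equals $-\kappa^*(\theta)$.*

*Proof.* Suppose that $Q_N(\theta)\le N^{-c}$ along a sequence, with $c>0$. Apply Theorem 1 with $E=\{\theta\}$ and $\kappa(\theta)=c$. Each rival $\eta$ then has an admissible schedule of cost $z^*(\eta)$. Raising its weights on $J(\eta)$ to $\infty$ gives some $z\in Z(\eta)$.

If $z$ does not vanish on $\mathcal A_\ell\setminus\{j\}$, the route contains an arm of that set; for $\ell(\eta)=\ell$ the final arm is one. So $e_1\ge c$ by (L3), and $e_2\ge c$ by (L2). Hence $c\le\kappa^*(\theta)$.

Conversely, take $E=\{\theta\}$ and $\kappa(\theta)=\kappa^*(\theta)$. This target is regular and satisfies (H). For each $\eta$ we exhibit a schedule of cost $z^*(\eta)$ satisfying (L1)–(L3). Its route lists $\mathcal A_1$ and the arms of positive weight, with $j$ first in group $\ell$ if $j$ is listed.

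* If $\ell(\eta)<\ell$, use any minimizer.
* If $\eta$ is a rival, use a maximizer in (4.6).
* If $j\in J(\eta)$ and $I_j(\eta,\theta)>0$, use any minimizer with $a^*=j$. The sum in (L3) is then infinite.
* If $j\in J(\eta)$ and $I_j(\eta,\theta)=0$, take a minimizer and remove every arm of group $\ell$ other than $j$. Condition (L2) still holds, since $B(\theta)=\emptyset$ implies $I_j(\eta,\lambda)>0$ whenever $\lambda\in\Theta_\ell$ and $j\notin J(\lambda)$.

Thus $z^*_\kappa=z^*$, and Theorem 2 applies. □

Different parameters may call for different minimizers or different orders of arms. The next result gives exponents that are attained simultaneously.

**Corollary 4.** *Suppose that all bad sets are empty, and that each group before the last identifies the parameter, as A2(a) guarantees when $I=2$. Select $z(\eta)\in Z(\eta)$ for each $\eta$. Then one efficient strategy meets the target $E=\{\theta\notin\Theta_1:|J(\theta)|=1\}$ with*

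$$
\kappa(\theta)=\inf\Big\{\sum_{a\in\mathcal A_{<\ell(\theta)}}z_a(\eta)I_a(\eta,\theta):\ \ell(\eta)\ge\ell(\theta),\ J(\eta)\ne J(\theta)\Big\}. \tag{4.7}
$$

*Proof.* Each set $\{J=\{j\}\}$ is the intersection of an open set and a closed set. On it, $\kappa$ is an infimum of continuous functions. Hence the target is regular, and (H) holds by assumption.

By A2(b), $z^*$ is finite. As the bad sets are empty, $z(\eta)$ vanishes on the inferior arms of group $\ell(\eta)$. Use the route consisting of $\mathcal A_1$ and the arms of positive weight. Then (L1) holds, and the sums in (L2) are infinite. Condition (L3) applies only if $\ell(\eta)\ge\ell(\theta)$ and $J(\eta)\ne J(\theta)$, and in that case it follows from (4.7). □

Suppose also that $\Theta_1\ne\emptyset$, that each arm of group 1 identifies the parameter, and that the $I_a$ are jointly continuous. Then (4.7) is positive at every $\theta\in E$ with only one optimal arm in $\mathcal A$. Indeed, the points $\eta$ in (4.7) stay away from $\theta$, and (2.1) bounds $\sum_{a\in\mathcal A_1}z_a(\eta)$ away from zero.

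*Proof of (1.2).* Here $\Theta_1=[-1,0]$ and all bad sets are empty. For $\eta>0$, the unique minimizer gives weight $2/\eta^2$ to the first arm. So $z^*$ is continuous on $[-1,0]$ and on $(0,2]$, and is regular.

The sum in (4.7) equals $(1-\theta/\eta)^2$. For a rival this is also $e_1$, while $e_2=\infty$. In both (4.6) and (4.7), $\eta$ ranges over the side of $1$ opposite to $\theta$, with $\eta=1$ included in (4.7). Both infima equal $(1-\theta)^2$. Corollaries 3 and 4 complete the proof. □

## 5. The first group and the switching cost

In group 1 there are no earlier observations to rely on. If two parameters have disjoint sets of optimal arms, the first pull is inferior for one of them. So in general the regret can at best be bounded.

**Theorem 3.** *Let $F\subset\Theta_1$ be $\sigma$-compact, with $B(\theta)=\emptyset$ for all $\theta\in F$. The strategy of Theorem 2 can be modified so that all its conclusions remain valid and $R_N(\theta)=O(1)$ for every $\theta\in F$.*

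*Proof.* By Lemma 3 there are $\epsilon_t\downarrow0$ with

$$
P_\theta\{d_{\mathcal A_1}(\widehat\Pi(t),\theta)>\epsilon_t\}\le e^{-\sqrt t}\quad\text{for all }t,\theta.
$$

Let $\tau$ be the least integer such that the error is at most $\epsilon_t$ for all $t\ge\tau$. All moments of $\tau$ are finite.

Write $F=\bigcup_mF_m$, where $F_m$ is compact and $J(\cdot)=J_m$ on $F_m$. Put $D_m(\cdot)=\min_{\eta\in F_m}d_{J_m}(\cdot,\eta)$. If $J_m\not\subset J(\theta)$, then $D_m(\theta)>0$. This follows from A2(b) when $\theta\notin\Theta_1$, and from the emptiness of the bad sets when $\theta\in\Theta_1$. By compactness there is an integer $\sigma_m\ge m$ with $2\epsilon_{\sigma_m}<D_m(\theta)$ for all such $\theta$ in $K_m$.

*Attempt $(m,s)$* runs through $t=s,s+1,\dots$. It brings the sample size of each arm of $J_m$ up to $t$, and stops as soon as $D_m(\widehat\Pi(t))>\epsilon_t$. For $s=1,\dots,s_N=\lceil\sqrt{\log N}\rceil$, make in turn all the attempts $(m,s)$ with $\sigma_m\le s$. If they all stop, run the strategy of Theorem 2, giving it stored observations before drawing new ones. On the same chains, this does not increase the number of pulls of any arm outside group 1. So the target is still met.

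Every $\theta$ lies in all but finitely many $K_m$. Hence there is an integer $c_\theta$ such that $2\epsilon_t<D_m(\theta)$ whenever $J_m\not\subset J(\theta)$ and $t\ge\max(\sigma_m,c_\theta)$. Every attempt $(m,s)$ with $J_m\not\subset J(\theta)$ therefore stops at some $t\le\max(s,\tau,c_\theta)$. The attempts thus add $O(\sqrt{\log N})$ expected pulls outside $J(\theta)$, which preserves (1.1) and (4.5).

If $\theta\in F_m$, the attempt $(m,\max(\tau,\sigma_m))$ never stops. So the attempts make at most $\mathcal U\max(\tau,\sigma_m,c_\theta)$ pulls outside $J(\theta)$. For large $N$, the strategy of Theorem 2 is started only if $\tau>s_N$. By (a) and (b), it contributes at most $P_\theta(\tau>s_N)\log^2N+o(1)=o(1)$ such pulls in expectation. □

Theorem 3 of [3] bounds the expected switching cost by $o(\log N)$. The unmodified strategy of Theorem 2 *switches at most $3\mathcal U$ times on every sample path*, because each arm is pulled in at most one batch in each of steps 1, 2 and 4. The attempts above add $O(\sqrt{\log N})$ expected switches involving an inferior arm.

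## 6. Two lemmas for Markovian rewards

By A3, A4 and Theorem 1.1 of Baxendale [2], each chain has a unique stationary law $\pi^\theta$. Moreover, there are $M_0<\infty$ and $\gamma<1$, independent of $\theta$, such that

$$
|(P^\theta)^th(x)-\pi^\theta h|\le M_0V(x)\gamma^t\quad\text{whenever }|h|\le V. \tag{6.1}
$$

**Lemma 3.** *(i) $\Pi_a(\cdot)$ is continuous in total variation, and $\Pi_a(\theta)=\Pi_a(\lambda)$ if and only if $I_a(\theta,\lambda)=0$.*

*(ii) For bounded $f$ and $\delta>0$ there are $C,c>0$ such that, for all $t$ and $\theta$,*

$$
P_\theta\{|\widehat\Pi_a(t)f-\Pi_a(\theta)f|>\delta\}\le Ce^{-ct}.
$$

*(iii) There is a pseudometric $d\le1$, dominated by total variation and separating the laws $\Pi_a(\theta)$, for which $d(\widehat\Pi_a(t),\Pi_a(\theta))$ obeys a bound of the same form.*

*Proof.* (i) Start the chain at a fixed $x$. By Scheffé's lemma, the law of $(X_t,X_{t+1})$ is continuous in $\theta$. By (6.1) it converges to $\Pi_a(\theta)$ uniformly in $\theta$, which proves continuity. If $I_a(\theta,\lambda)=0$, the two kernels coincide $\pi^\theta$-almost everywhere. Then $\pi^\theta$ is stationary for both, and $\Pi_a(\theta)=\Pi_a(\lambda)$. The converse is immediate.

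(ii) Let $|f|\le1$, $\delta\le1$ and $u=\delta/18$. Put $Y=m^{-1}\sum_{s\le m}f(X_{s-1},X_s)-\Pi_a(\theta)f$. By (6.1), $|E_xY|\le M_1V(x)/m$ for a constant $M_1$. Since $|Y-\delta|\le3$ and $e^y\le1+y+y^2$ for $|y|\le1$,

$$
E_xe^{u(Y-\delta)}\le1-u\delta/2+uM_1V(x)/m.
$$

Also $e^{u(Y-\delta)}\le2$ and $E_xV(X_m)\le(1-\bar b)^mV(x)+b/\bar b$. Take $\beta=u\delta\bar b/(4b)$, and then $m$ so large that $uM_1/m+2\beta(1-\bar b)^m\le\beta$. It follows that

$$
E_x\big[e^{u(Y-\delta)}(1+\beta V(X_m))\big]\le1+\beta V(x).
$$

By iteration, the average of $Y$ over $k$ consecutive blocks exceeds $2\delta$ with probability at most $(1+\beta\nu_a(\theta)V)e^{-u\delta k}$. The prefactor is bounded in $\theta$ by A4, and an incomplete block changes the average by $O(m/t)$. Applying the same argument to $-f$ proves (ii).

(iii) By (i), the laws $\Pi_a(\theta)$ have a countable subset that is dense in total variation. For each pair in this subset, choose a set on which their total variation distance is attained. Enumerate these sets as $H_1,H_2,\dots$. Then $d(\Pi,\Pi')=\sum_i2^{-i}|\Pi(H_i)-\Pi'(H_i)|$ separates the laws $\Pi_a(\theta)$. Truncate the series and apply (ii). □

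**Lemma 4.** *Given $\eta,\lambda\in\Theta$ and $\epsilon\in(0,1)$, there are an open neighbourhood $U$ of $\lambda$ and bounded functions $f_a$ that satisfy (4.2) and $\Pi_a(\eta)f_a\ge(1-\epsilon)I_a(\eta,\lambda)$.*

*Proof.* If $I_a(\eta,\lambda)=0$, take $f_a=0$. Otherwise let $\bar p=\sup_{\theta\in U}p_a(\cdot,\cdot;\theta)$, which is measurable by continuity. With $0<s<1$, put

$$
f_a=\log\big\{s+(1-s)\min\big(e^H,\ p_a(\cdot,\cdot;\eta)/\bar p\big)\big\},
$$

where the ratio is read as zero if $\bar p=0$. This function is bounded and satisfies (4.2). As $U$ shrinks to $\lambda$, bounded convergence shows that $\Pi_a(\eta)f_a$ tends to a limit no smaller than

$$
\log(1-s)+\int\min\Big(H,\ \log\frac{p_a(x,y;\eta)}{p_a(x,y;\lambda)}\Big)\,d\Pi_a(\eta).
$$

This expression tends to $I_a(\eta,\lambda)$ as $s\downarrow0$ and $H\uparrow\infty$. Choose $s$ and $H$ first, and then $U$. □

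## 7. Appendix: the need for regularity

Suppose that the initial laws are continuous in total variation. For any strategy, $R_N$ is then continuous on $\Theta$, and $Q_N$ is continuous on each $K_n$. Put

$$
r=\limsup\frac{R_N}{\log N},\qquad \kappa=\liminf\frac{-\log Q_N}{\log N}.
$$

The sets $\{r<c\}$ and $\{\kappa>c\}\setminus\Theta_1$ are countable unions of compact sets. So the constants and positive exponents of every strategy are regular, and Theorems 1 and 2 describe all those that are attainable. In particular, an efficient strategy can exist only if $z^*$ is regular.

Theorem 2 of [3] is stated without such a condition, but it needs one. We use a Baire category argument, as Ramdas [13, Appendix C] does for a nonparametric class. Take one group of two normal arms with unit variance. Let $q_1,q_2,\dots$ enumerate the rationals in $[1,2]$, and let the vector of means range over the compact set

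$$
\{(x,0):1\le x\le2\}\cup\{(x,x):1\le x\le2\}\cup\{(q_n,q_n+1/n):n\ge1\}.
$$

The bad set of $(x,0)$ is empty for irrational $x$, whereas $z^*(q_n,0)=2q_n/(q_n+1/n)^2\ge4/9$. For a uniformly good strategy, the closed sets

$$
\{x:R_N(x,0)\le0.4\log N\text{ for all }N\ge k\},\qquad k=2,3,\dots,
$$

therefore contain no rational point. They are nowhere dense, so they cannot cover the irrationals. Thus even $o(\log N)$ cannot be achieved at all parameters with an empty bad set at once. The gap in [3] lies in the proof of (4.12) there, where the radius $\delta_2$ depends on the alternative $\theta'$.
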